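# A real-axis criterion for simultaneous high-gain control, with an application to recursive estimators with Markovian jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators and controllers are given several modes, with jumps among them, when one time-invariant law cannot serve every system allowed by the prior knowledge. This paper determines when one linear time-invariant high-gain controller is enough for a finite family of square, strictly proper, rational plants. The plants can be stabilized together, with arbitrarily small sensitivity on arbitrarily large bounded parts of the right half-plane, if and only if two conditions hold. They must be minimum phase, and at large real values of the Laplace variable some path of real gains must join zero gain to infinite gain without making any loop singular. The same paths give the exact limit of the optimal sensitivity peak as the bandwidth grows. Nothing is assumed about relative degrees. It follows that $2^d$ controllers suffice for every such family of $d\times d$ minimum phase plants, and this number is sharp for linear time-invariant controllers of any order. As an application, we find the least number of modes for a class of recursive estimators with Markovian jumps and an uncertain affine mean field.

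*Keywords:* Simultaneous stabilization; High frequency gain; Minimum phase systems; Recursive estimation; Event-triggered Markovian jumps; Semialgebraic sets

## 1. Introduction

Since Robbins and Monro [1], the design of a recursive algorithm has relied on knowing the direction in which a correction should be made. Huang and Hjalmarsson [2] studied prior knowledge that consists of several disjoint sets and introduced event-triggered Markovian jumps among them. In their application the sets come from unknown signs, one of which is the sign of the high frequency gain. For a scalar gain it is clear where the prior set has to be cut. For a matrix gain it is not clear which sets can be handled without a jump, or how many pieces are needed otherwise. The ODE (ordinary differential equation) method turns these questions into problems of simultaneous stabilization (see Section 5).

The same questions have a long history in feedback design. Finitely many scalar minimum phase plants whose high frequency gains have one sign admit a common high-gain controller (see [3,4]). For strictly proper multivariable plants, the known sufficient conditions require diagonal dominance, sign conditions for closing the loops in sequence, or eigenvalue conditions together with a common structure at infinity (see [5–9]). Necessary conditions are usually stated through the sign of a determinant (see, e.g., [10] for integral control). Switching among constant gains is treated in [11,12]. To our knowledge, no condition is known to be both necessary and sufficient. There is also reason to doubt that a simple one exists. Two plants can be tested on the positive real axis [13,14], but real-axis conditions do not suffice for three general plants [15], and that problem is rationally undecidable [16].

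This paper shows that the real axis does decide the high-gain problem, for any finite number of square, strictly proper plants (Theorem 3.1). It also determines the limiting optimal sensitivity peak. As a consequence, the worst-case number of controllers needed for a finite family of $d\times d$ minimum phase plants is exactly $2^d$ (Theorem 4.1). Section 5 applies the criterion to recursive estimation. The lower bounds concern LTI (linear time-invariant) laws only. The controllers we obtain may be unstable, and we give no bound on their order.

## 2. Gain paths

Let $\|\cdot\|$ be the spectral norm and $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}$. A *plant* $P$ is a strictly proper real rational $d\times d$ matrix, and a *controller* $C$ is a proper one. The sensitivity is $S=(I+PC)^{-1}$. The controller *stabilizes* $P$ if $S$, $SP$, $CS$ and $(I+CP)^{-1}$ have no poles in $\mathbb C_+$. The plant is *minimum phase* if $\det P\not\equiv0$ and $P^{-1}$ has no poles in $\mathbb C_+$.

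To allow infinite values, we represent a real gain $K=BA^{-1}$ by the pair $(A,B)$. For a real matrix $G$, the sensitivity $(I+GK)^{-1}$ then becomes $A(A+GB)^{-1}$.

**Definition 2.1.** Let $\mathcal G$ be a compact set of nonsingular real $d\times d$ matrices. A *gain path* for $\mathcal G$ is a continuous pair of real $d\times d$ matrices $(A(t),B(t))$, $0\le t\le1$, such that

$$B(0)=0,\qquad A(1)=0,\qquad \det(A(t)+GB(t))\ne0\quad\text{for all }t\text{ and all }G\in\mathcal G.$$

Put

$$\mu(\mathcal G)=\inf_{(A,B)}\ \max_{t,\,G\in\mathcal G}\big\|A(t)(A(t)+GB(t))^{-1}\big\|\in[1,\infty],\tag{1}$$

with $\mu(\mathcal G)=\infty$ if there is no gain path.

For example, $((1-t)I,tK)$ is a gain path whenever no $GK$ has an eigenvalue in $(-\infty,0]$. The three planar rotations by $0$ and $\pm2\pi/3$ therefore have $\mu\le2/\sqrt3$. They sum to zero, so by taking traces no constant $K$ makes all three matrices $-GK$ Hurwitz.

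We use three results from real geometry.

**(F1)** *Hardt triviality* [17, Theorem 9.3.2]. For a continuous semialgebraic map $f:X\to T$, there is a finite semialgebraic partition of $T$ over each part of which $f$ is, up to a homeomorphism, the projection of a product. The homeomorphisms can be chosen to carry finitely many given semialgebraic subsets of $X$ to products.

**(F2)** *Uniformization and normal crossings* (Hironaka; see [18, Theorem 0.1 and Section 4]). A compact semialgebraic set is the image of a compact real analytic manifold under an analytic map $\varphi$. Given a polynomial $\varepsilon$, these can be chosen so that, on each component of the manifold, $\varepsilon\circ\varphi$ either vanishes identically or is locally, in suitable coordinates, a monomial times a nonvanishing function.

**(F3)** *Curve selection* [19]. Each point in the closure of a semianalytic set is the value at $\tau=0$ of a real analytic arc that lies in the set for small $\tau>0$.

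## 3. Simultaneous high-gain control: the real-axis criterion

Consider plants $P_1,\dots,P_N$, with sensitivities $S_1,\dots,S_N$ under a common controller. The optimal peak at bandwidth $\Omega$ is

$$\Gamma(\Omega)=\inf\Big\{\max_i\|S_i\|_\infty:\ C\text{ stabilizes every }P_i,\ \ \max_i\|S_i(s)\|\le|s|/\Omega\text{ for }\operatorname{Re}s=0\Big\}.$$

It is nondecreasing in $\Omega$, with $\inf\emptyset=\infty$. For minimum phase plants and large real $s$, write

$$\mu_P(s)=\mu(\{P_1(s),\dots,P_N(s)\}).$$

**Theorem 3.1.** *Let $P_1,\dots,P_N$ be strictly proper real rational $d\times d$ plants.*

*(a) The following statements are equivalent.*

- *(i) For every $\Omega>0$, some controller stabilizes all the plants and gives $\|S_i(s)\|\le1/\Omega$ for all $i$ and all $s\in\mathbb C_+$ with $|s|\le\Omega$.*
- *(ii) The plants are minimum phase, and $\{P_1(s),\dots,P_N(s)\}$ has a gain path for all sufficiently large real $s$.*

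*(b) If the plants are minimum phase, then the following limits exist in $[1,\infty]$ and are equal:*

$$\lim_{\Omega\to\infty}\Gamma(\Omega)=\lim_{s\to+\infty}\mu_P(s).\tag{2}$$

*Both parts remain true if the controllers are required to be strictly proper.*

**Proof.** There are six steps. Step 1 introduces a linear coordinate for the gain, and Step 2 proves necessity. For sufficiency we make the controller follow a gain path as the frequency increases. The guiding idea is Bode's, that a slowly varying gain has little phase shift. The difficulty is that the admissible gains can form thin curved channels whose shape changes with $s$. Step 3 covers these channels by monomial charts, Step 4 crosses one chart holomorphically, Step 5 joins the crossings, and Step 6 produces a rational controller.

*Step 1: A coordinate for the gain.* Under (i), the matrix $I-S_i=P_iCS_i$ is invertible on arbitrarily large half-discs, so $P_i^{-1}=CS_i(I-S_i)^{-1}$ has no poles there. We may therefore assume throughout that the plants are minimum phase.

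Put $Q_i=P_i^{-1}$ and $D_i=Q_i-Q_1$. Choose $r_0\ge2$ and an integer $p\ge1$ such that

$$\|P_i(s)\|\le1,\qquad \|Q_i(s)\|,\ \|D_i(s)\|\le|s|^p\qquad(|s|\ge r_0).$$

For a matrix $Y$, define

$$\Sigma_i(s,Y)=Y(I+D_i(s)Y)^{-1}Q_i(s)\tag{3}$$

whenever the inverse exists. This is the sensitivity of $P_i$ under the gain $Y^{-1}-Q_1$. In particular, $\Sigma_i(s,0)=0$ and $\Sigma_i(s,P_1(s))=I$. For real $s\ge r_0$ and $1\le\gamma\le\infty$, let $\mathcal Y(s,\gamma)$ be the set of real $Y$ for which every $\Sigma_i(s,Y)$ exists and has norm at most $\gamma$.

Multiplying a pair $(A,B)$ on the right by $(A+P_1B)^{-1}P_1$ leaves its sensitivities unchanged and brings it to the form $(Y,I-Q_1Y)$. For that form, $A+P_iB=P_i(I+D_iY)$. Hence $\mu_P(s)$ is the infimum of the finite $\gamma$ for which a path in $\mathcal Y(s,\gamma)$ joins $0$ to $P_1(s)$.

By (F1), the pairs $(s,\gamma)$ for which such a path exists form a semialgebraic set. Thus $\mu_P$ is semialgebraic. For large $s$ it is either identically infinite, or finite, monotone and bounded by a power of $s$. In particular, its limit exists.

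*Step 2: Necessity.* Let $1<\gamma\le\infty$. Suppose that, for every $\Omega$, some common stabilizing controller gives $\|S_i\|_\infty\le\gamma$ and $\|S_i(\Omega)\|\le1/2$ for all $i$.

By (F1), the family of sets $\mathcal Y(s,\gamma)$ is a product over some interval $(s_0,\infty)$, compatibly with the sections $Y=0$ and $Y=P_1(s)$. Take $\Omega>s_0\ge r_0$ and a corresponding controller, and put $Y=S_1P_1=(Q_1+C)^{-1}$. The rational identities

$$(I+D_iY)(I-D_iS_iP_i)=I,\qquad \Sigma_i(s,Y(s))=S_i(s),$$

together with the maximum principle, show that $Y(s)\in\mathcal Y(s,\gamma)$ for all real $s\ge\Omega$.

We connect this curve to the two sections. Write $(A,B)=(Y,I-Q_1Y)$ and let $\lambda$ decrease from $1$ to $0$.

- At $s=\Omega$, the pair $(\lambda A,B)$ has sensitivities $\lambda S_i(I-(1-\lambda)S_i)^{-1}$, of norm at most one.
- At a sufficiently large $s$, the pair $(A,\lambda B)$ has sensitivities $S_i(S_i+\lambda(I-S_i))^{-1}$. Their norms are at most $\gamma$, because $S_i(s)\to I$.

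The two sections are therefore joined within the family. Projecting this path to a fibre shows that $0$ and $P_1(s)$ are joined in $\mathcal Y(s,\gamma)$ for every $s>s_0$.

With $\gamma=\infty$, this proves that (i) implies (ii). Next, the maximum principle applied to $S_i(s)/s$ extends the bandwidth constraint in $\Gamma$ to all of $\mathbb C_+$. The argument therefore applies to every $\gamma>\lim\Gamma$, and gives $\lim\mu_P\le\lim\Gamma$.

For the converses, suppose that $\mu_P(s)<\gamma s^q$ for large real $s$, where $1\le\gamma<\infty$ and $q\ge0$ is an integer. Fix $0<\eta<1$. For every sufficiently large $\Omega$, we construct a strictly proper common stabilizing controller such that, on $\mathbb C_+$,

$$\|S_i(s)\|\le\begin{cases}|s|/\Omega^2,&|s|\le\Omega,\\(\gamma+2\eta)|s|^q,&|s|\ge\Omega.\end{cases}\tag{4}$$

This shows that (ii) implies (i). When $q=0$, it also gives $\Gamma(\Omega/(\gamma+2))\le\gamma+2\eta$, which completes (2).

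*Step 3: A chain of monomial charts.* Let $Z$ be the closure of the set of points

$$(\varepsilon,W_1,\dots,W_N)=\big(1/s,\ s^{-q}\Sigma_1(s,Y),\dots,s^{-q}\Sigma_N(s,Y)\big),\qquad s\ge r_0,\quad Y\in\mathcal Y(s,\gamma s^q).$$

It is compact and semialgebraic. Its points with $\varepsilon>0$ satisfy

$$s^qW_iP_i(I+D_iY)=Y\quad(1\le i\le N),\qquad\text{where }s=1/\varepsilon,\quad Y=s^qW_1P_1.\tag{5}$$

Conversely, suppose that (5) holds for complex matrices and a complex $s$ with $|s|\ge r_0$. If $(I+D_iY)v=0$, then $Yv=0$ and hence $v=0$. Thus $\Sigma_i(s,Y)$ exists and equals $s^qW_i$.

Apply (F2) to $Z$ and the coordinate $\varepsilon$, and discard the components on which $\varepsilon\circ\varphi\equiv0$. Consider a zero of $\varepsilon\circ\varphi$. Since $\varepsilon\ge0$, the local monomial has even exponents and the nonvanishing factor is positive. Absorbing that factor into a coordinate gives

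$$\varepsilon\circ\varphi=x^a=x_1^{a_1}\cdots x_k^{a_k}.$$

For small $b>0$, the map $\varphi$ extends holomorphically to the polydisc $|x_l|<3b$ and satisfies there

$$\|W_i\circ\varphi\|\le\gamma+\eta\qquad(1\le i\le N).\tag{6}$$

By the identity theorem, (5) remains valid on this polydisc wherever $0<|x^a|\le1/r_0$.

Finitely many real cubes $(-b,b)^k$ cover the compact zero set, and hence all points where $\varepsilon\circ\varphi$ is small. Split the cubes into orthants and reflect the coordinates. We obtain finitely many charts $\varphi_j$ with the above properties, whose compact images $Z_j=\varphi_j([0,b_j]^{k_j})$ cover all points of $Z$ with small positive $\varepsilon$.

For each large real $s$, a path in $Z\cap\{\varepsilon=1/s\}$ joins $(\varepsilon,0,\dots,0)$ to $(\varepsilon,\varepsilon^qI,\dots,\varepsilon^qI)$. The path is connected and the $Z_j$ are closed. Its endpoints are therefore linked by a chain of distinct sets $Z_j$ in which consecutive members meet on the path. There are finitely many chains, so one of them, numbered $1,\dots,n$, occurs for arbitrarily large $s$.

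Consider the tuples $(\varepsilon,x^1,y^1,\dots,x^n,y^n)$ with $\varepsilon>0$ and $x^j,y^j\in[0,b_j]^{k_j}$, such that the monomial of chart $j$ equals $\varepsilon$ at both $x^j$ and $y^j$, and

$$\begin{aligned}\varphi_1(x^1)&=(\varepsilon,0,\dots,0),\\ \varphi_j(y^j)&=\varphi_{j+1}(x^{j+1})\qquad(1\le j<n),\\ \varphi_n(y^n)&=(\varepsilon,\varepsilon^qI,\dots,\varepsilon^qI).\end{aligned}\tag{7}$$

They form a bounded semianalytic set with a limit point at which $\varepsilon=0$. Choose an arc by (F3), and reparametrize it so that $\varepsilon=\tau^h$ for an integer $h\ge1$. Then $x^j(s)$ and $y^j(s)$ are convergent real power series in $s^{-1/h}$.

For a large $r\ge r_0$, these series are holomorphic near

$$H=\{s\in\mathbb C_+:|s|\ge r\}.$$

On $H$ their coordinates have modulus at most $2b_j$, and (7) and the monomial identities continue to hold. Define

$$\Phi_j(s,x)=s^q\,W_1(\varphi_j(x))\,P_1(s),\qquad R_0=0,\qquad R_j(s)=\Phi_j(s,y^j(s)).$$

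By (7), $\Phi_j(s,x^j(s))=R_{j-1}(s)$ and $R_n=P_1$.

*Step 4: Crossing one chart.* Set $L=3p+2q$ and $L'=L+q+1$. Fix $j$ and omit it from $x^j,y^j,b_j$. If $a_l>0$, then $x_l(s)$ and $y_l(s)$ are each a positive constant times a power of $s$ times $1+o(1)$. After increasing $r$, the function $\ell_l=\log(x_l/y_l)$ is holomorphic near $H$, is real on the real axis, and satisfies

$$|\operatorname{Im}\ell_l|\le c,\qquad|\ell_l|\le c\log|s|$$

for a constant $c$. Moreover, $\sum_{a_l>0}a_l\ell_l=0$, because $x^a=y^a$.

For $0<\beta<1$ and large $\rho$, put

$$\chi_0(s)=\frac1{1+(s/\rho)^\beta},\qquad\chi(s)=\frac{\chi_0(s)}{(1+s/\rho^2)^{L'}}.$$

On $H$ we have $0\le\operatorname{Re}\chi_0\le1$, $|\operatorname{Im}\chi_0|\le2\beta$ and

$$|\chi-\chi_0|\le(\rho/|s|)^\beta\min\{2,\ L'|s|/\rho^2\}.$$

Treating $|s|\le\rho^2$ and $|s|\ge\rho^2$ separately gives

$$\sup_H|\chi-\chi_0|\log|s|=O(\rho^{-\beta}\log\rho)\to0\qquad(\rho\to\infty).$$

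Define $z(s)$ by

$$z_l=\begin{cases}y_l\exp(\chi\ell_l),&a_l>0,\\ \chi x_l+(1-\chi)y_l,&a_l=0.\end{cases}$$

Then $z(s)^a=1/s$ exactly. In the first case,

$$|z_l|\le|x_l|^{\operatorname{Re}\chi_0}|y_l|^{1-\operatorname{Re}\chi_0}e^{2\beta c+o(1)}\le2b\,e^{2\beta c+o(1)}.$$

In the second case, $|z_l|\le2b+4b(2\beta+o(1))$. Both estimates are uniform on $H$ as $\rho\to\infty$. Fix $\beta$ so small that $|z_l|\le5b/2$ for all large $\rho$.

The function $T_j(s)=\Phi_j(s,z(s))$ is now holomorphic near $H$ and real on the real axis. It has three properties:

$$\|\Sigma_i(s,T_j(s))\|\le(\gamma+\eta)|s|^q\quad\text{on }H,\tag{8}$$

$$T_j\to R_{j-1}\quad\text{uniformly on bounded subsets of }H\text{ as }\rho\to\infty,\tag{9}$$

$$T_j-R_j=O(|s|^{-L-1})\quad\text{as }|s|\to\infty,\text{ for fixed }\rho.\tag{10}$$

Here (8) follows from (5) and (6), and (9) follows from $\chi\to1$. Property (10) follows from $z-y=O(|s|^{-L'-\beta}\log|s|)$.

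*Step 5: Joining the crossings.* We first show that (8) tolerates small errors. Let $\eta_1=\eta/(2(\gamma+2)^2)$. If $|s|\ge r_0$ and $\|\Sigma_i(s,Y)\|\le(\gamma+1)|s|^q$, then

$$\|Y'-Y\|\le\eta_1|s|^{-L}\quad\Longrightarrow\quad\Sigma_i(s,Y')\text{ exists and }\|\Sigma_i(s,Y')-\Sigma_i(s,Y)\|\le\eta.\tag{11}$$

Indeed, the matrices $(I+D_iY)^{-1}=I-D_i\Sigma_iP_i$ and $(I+YD_i)^{-1}=I-\Sigma_iP_iD_i$ have norm at most $\kappa=(\gamma+2)|s|^{p+q}$. A Neumann series gives $\|(I+D_iY')^{-1}\|\le2\kappa$. Now (11) follows from

$$\Sigma_i(s,Y')-\Sigma_i(s,Y)=(I+YD_i)^{-1}(Y'-Y)(I+D_iY')^{-1}Q_i.$$

Fix $\Omega\ge\max\{2r,\,2(\gamma+2)/\eta_1\}$, and let $\theta>0$ be small. Starting from $\omega_0=\Omega$, choose the parameter $\rho$ of $T_j$ by (9), and then $\omega_j>\omega_{j-1}$ by (10), so that on $H$

$$\|T_j-R_{j-1}\|\le\theta|s|^{-L}\quad(|s|\le\omega_{j-1}),\qquad\|T_j-R_j\|\le\theta|s|^{-L}\quad(|s|\ge\omega_j).$$

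At the last stage take $\omega_n=\infty$. Put $Y=\sum_{j=1}^n(T_j-R_{j-1})$. Since

$$Y-T_j=\sum_{l<j}(T_l-R_l)+\sum_{l>j}(T_l-R_{l-1}),$$

we obtain

$$\|Y\|\le n\theta\quad(r\le|s|\le\Omega),\qquad\|Y-T_j\|\le n\theta|s|^{-L}\quad(\omega_{j-1}\le|s|\le\omega_j).\tag{12}$$

Also, $Y-P_1=\sum_j(T_j-R_j)=O(|s|^{-L-1})$.

*Step 6: A rational controller.* In this step $c$ denotes constants independent of $\theta$. Let $\psi$ be a smooth radial function with values in $[0,1]$, equal to $0$ near $|s|\le r$ and to $1$ for $|s|\ge2r$. Define

$$u(s)=\frac1{\pi(s+1)^L}\iint_{H\cap\{|\zeta|\le2r\}}\frac{(\zeta+1)^LY(\zeta)\,\bar\partial\psi(\zeta)}{s-\zeta}\,d\mathrm{Area}(\zeta).$$

The function $u$ is continuous on $\mathbb C_+$, and (12) gives $\|u(s)\|\le c\theta|s+1|^{-L-1}$. Since $1/(\pi s)$ is a fundamental solution of $\bar\partial$, the function $\psi Y-u$ is holomorphic in the open half-plane. It is also real on the real axis.

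Choose a real matrix polynomial $P^\circ$ in $1/(s+1)$ with $P^\circ-P_1=O(|s|^{-L-1})$. Then $(s+1)^L(\psi Y-u-P^\circ)$ is continuous on $\mathbb C_+\cup\{\infty\}$ and holomorphic inside. It is therefore a uniform limit of real polynomials in $(s-1)/(s+1)$. Hence there is a real rational $\hat Y$, without poles in $\mathbb C_+$, such that

$$\|\hat Y-\psi Y\|\le c\theta|s+1|^{-L}\quad\text{on }\mathbb C_+.$$

Set $\tilde Y=(1-(s+1)^{-L'})\hat Y$. We check (4) for $\Sigma_i(s,\tilde Y)$ when $\theta$ is small.

For $|s|\le\Omega$, we have $\|\tilde Y(s)\|\le c\theta|s|$. The matrices $Q_i$ and $D_i$ are bounded on this half-disc because the plants are minimum phase. Thus $\Sigma_i(s,\tilde Y)$ exists and has norm at most $|s|/\Omega^2$.

For $\omega_{j-1}\le|s|\le\omega_j$, (8) with $i=1$ gives $\|T_j\|\le(\gamma+1)|s|^q$, so $\|\hat Y\|\le(\gamma+2)|s|^q$. By (12),

$$\|\tilde Y-T_j\|\le\big(c\theta+(\gamma+2)/\Omega\big)|s|^{-L}\le\eta_1|s|^{-L}.$$

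By (8) and (11), $\Sigma_i(s,\tilde Y)$ exists and has norm at most $(\gamma+2\eta)|s|^q$.

Finally, $\tilde Y-P_1=O(|s|^{-L})$ and $L>2p$. Hence $\tilde Y$ is invertible as a rational matrix, and

$$C=\tilde Y^{-1}-Q_1=O(|s|^{2p-L})$$

is strictly proper. The matrix $X_i=(Q_i+C)^{-1}=\tilde Y(I+D_i\tilde Y)^{-1}$ has no poles in $\mathbb C_+$. The four closed-loop matrices of $P_i$ are

$$X_iQ_i,\qquad X_i,\qquad Q_i-Q_iX_iQ_i,\qquad Q_iX_i.$$

Thus $C$ stabilizes every $P_i$, and $S_i=\Sigma_i(s,\tilde Y)$ satisfies (4). ∎

For integrators, the criterion decides stabilizability itself, and the family may be infinite.

**Corollary 3.2.** *Let $\mathcal J$ be a compact set of nonsingular real matrices. One controller stabilizes $J/s$ for all $J\in\mathcal J$ if and only if $\mu(\mathcal J)<\infty$. It can then be taken strictly proper, and the infimum of $\sup_J\|S_J\|_\infty$ over such controllers is $\mu(\mathcal J)$.*

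**Proof.** Let $C=N_cD_c^{-1}$ be a right coprime factorization of a common stabilizing controller over the stable proper rational functions. Put $A=sD_c/(s+1)$ and $B=N_c/(s+1)$. By the standard stability criterion [14], $\det(A+JB)$ has no zero in $\mathbb C_+\cup\{\infty\}$. As $s$ runs from $+\infty$ to $0$, the pair $(A,B)$ is a gain path with sensitivities $S_J(s)$. Hence $\mu(\mathcal J)$ is finite and at most $\sup_J\|S_J\|_\infty$.

Conversely, let $\gamma>\mu(\mathcal J)$. Choose a finite $\mathcal J'\subset\mathcal J$ such that each $J\in\mathcal J$ equals $(I+E)J'$ with $J'\in\mathcal J'$ and $\|E\|\le\delta$. For the plants $J'/s$, rescaling $B$ shows that $\mu_P(s)=\mu(\mathcal J')<\gamma$. Theorem 3.1 gives a strictly proper controller for them with peak at most $\gamma$. Since

$$S_J=S_{J'}\big(I+E(I-S_{J'})\big)^{-1},$$

the small gain theorem gives stability on $\mathcal J$ for small $\delta$, with peak at most $\gamma/(1-\delta(1+\gamma))$. Let $\delta\to0$ and $\gamma\downarrow\mu(\mathcal J)$. ∎

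**Remark 3.3.** For plants with rational coefficients, condition (ii) is decidable. Its second part asks whether two points are connected in

$$\{Y:\textstyle\prod_i\det(I+D_i(s)Y)\ne0\}.$$

By (F1), the answer is the same for all large $s$ and agrees with the answer over the real closure of $\mathbb Q(s)$, ordered with $s$ infinitely large. Roadmap algorithms decide semialgebraic connectivity over this field [20].

## 4. The number of modes

A family that fails the criterion has to be divided. The next result gives the exact worst-case number of parts.

**Theorem 4.1.** *(a) Every finite family of strictly proper minimum phase $d\times d$ plants is the union of at most $2^d$ subfamilies, each of which satisfies $\lim_{\Omega\to\infty}\Gamma(\Omega)<\infty$.*

*(b) There is a finite set $\mathcal J$ of nonsingular $d\times d$ matrices such that at least $2^d$ LTI controllers, whatever their orders, are needed for each plant $J/s$, $J\in\mathcal J$, to be stabilized by one of them.*

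For $d\ge2$, part (b) shows that the sign of the determinant does not decide simultaneous stabilizability. Part (a) uses the classical idea of closing one loop at a time (see [7,21]).

**Proof.** Step 1 proves (a). Step 2 constructs the set for (b), and Step 3 bounds the number of its members that one gain path can serve. Write $\wedge^kG$ for the matrix of $k\times k$ minors of $G$, with $\wedge^0G=1$.

*Step 1.* Choose nonsingular real $U,V$ such that, for all $i$ and $k$, the leading principal $k\times k$ minor $g_{ik}(s)$ of $VP_i(s)U$ has the largest degree at infinity among its $k\times k$ minors. A generic choice works. Indeed, by the Cauchy–Binet formula, the relevant coefficient pairs the nonzero leading coefficient of $\wedge^kP_i$ with two decomposable vectors, and such vectors span the exterior power.

Group the plants by the eventual signs $\sigma_1,\dots,\sigma_d$ of $g_{i1}(s),\dots,g_{id}(s)$. For one group, put $\sigma_0=g_{i0}=1$ and

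$$A=V^{-1}\operatorname{diag}(1-t_k),\qquad B=U\operatorname{diag}(\sigma_{k-1}\sigma_kt_k).$$

Increase $t_1,\dots,t_d$ from $0$ to $1$, one after another. While $t_k$ moves,

$$\det\big(V(A+P_iB)\big)=(1-t_k)|g_{i,k-1}|+t_k|g_{ik}|>0.$$

By Cramer's rule, each entry of $VA(A+P_iB)^{-1}V^{-1}$ has this denominator and a numerator $(1-t_k)g'+t_kg''$. Here $g'$ and $g''$ are zero or, up to sign, minors of $VP_iU$ of sizes $k-1$ and $k$. The entries are therefore bounded uniformly along the path for large $s$. Thus $\mu_P$ is bounded for the group, and (a) follows from (2).

*Step 2.* Let $W=(a^{b-1})_{a,b=1}^d$ be a Vandermonde matrix, and put

$$U(\tau)=\operatorname{diag}(\tau,\tau^2,\tau^4,\dots,\tau^{2^{d-1}})W,\qquad V(\tau)=U(\tau^{2^d})^T.$$

Take $n=d\,16^d$. For a small $\lambda\in(0,1)$, let $\mathcal J$ consist of the matrices

$$J(\tau,\sigma)=U(\tau)\operatorname{diag}(\sigma_{k-1}\sigma_k\lambda^k)_{k=1}^d\,V(\tau),\qquad\tau\in\{1,\dots,n\},\quad\sigma\in\{\pm1\}^d,$$

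where $\sigma_0=1$. By the Cauchy–Binet formula,

$$\wedge^kJ(\tau,\sigma)=\lambda^{k(k+1)/2}\big(\sigma_kX_k(\tau)+O(\lambda)\big).\tag{13}$$

Each entry of $X_k(\tau)$ is a minor of the first $k$ columns of $U(\tau)$ times a minor of the first $k$ rows of $V(\tau)$. These entries are nonzero multiples of distinct powers of $\tau$, all of degree less than $4^d$.

A nonzero linear functional of $X_k(\tau)$ therefore vanishes at fewer than $4^d$ values of $\tau$. The $4^d$-th smallest of its $n$ absolute values is positive and depends continuously on the functional. By compactness, there is $\delta>0$ such that every functional $f$ of unit Euclidean norm satisfies

$$|f(X_k(\tau))|\ge\delta\quad\text{for all but at most }4^d\text{ values of }\tau.\tag{14}$$

*Step 3.* Let $(A,B)$ be a gain path for a nonempty subset of $\mathcal J$. Expanding in the maximal minors of $\binom AB$ gives

$$\det(A(t)+JB(t))=\sum_{k=0}^df_{k,t}(\wedge^kJ),$$

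where the $f_{k,t}$ are linear functionals. Their Euclidean norms $w_k(t)$ are continuous and satisfy

$$\sum_kw_k^2x^k=\det(A^TA+xB^TB).$$

The matrix $\binom AB$ has rank $d$. Simultaneous diagonalization shows that this polynomial is a product of nonzero factors $\alpha+\beta x$ with $\alpha,\beta\ge0$. Hence $(w_k)$ is log-concave and has no internal zeros.

Put $v_k=\lambda^{k(k+1)/2}w_k$. We claim that for each $k\ge1$ there is a time $t_k$ with

$$v_k(t_k)>0,\qquad v_l(t_k)\le\sqrt\lambda\,v_k(t_k)\quad(l\ne k).\tag{15}$$

Only $v_0$ is nonzero at $t=0$, and only $v_d$ is nonzero at $t=1$. Take $t_d=1$. For $0<k<d$, continuity gives a time $t_k$ at which $\max_{l<k}v_l$ and $\max_{l>k}v_l$ have a common value $v$. If $v=0$, then (15) is immediate. Otherwise, let the maxima be attained at $i<k<j$. Log-concavity gives

$$v_k\ge\lambda^{-(k-i)(j-k)/2}v\ge\lambda^{-1/2}v,$$

which proves (15).

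Let $\hat f_k=f_{k,t_k}/w_k(t_k)$. By (13) and (15),

$$\frac{\det(A(t_k)+J(\tau,\sigma)B(t_k))}{v_k(t_k)}=\sigma_k\hat f_k(X_k(\tau))+O(\sqrt\lambda).$$

The error bound depends only on $d$, and not on the path. Fix $\lambda$ so that the error is less than $\delta$.

If the path serves $J(\tau,\sigma)$, all these determinants have the sign of $\det A(0)$. By (14), this determines $\sigma$ from $\tau$, except for at most $d4^d$ values of $\tau$. One path therefore serves at most

$$n+d8^d=n(1+2^{-d})$$

of the $n2^d$ pairs $(\tau,\sigma)$. Since $(2^d-1)(1+2^{-d})<2^d$, at least $2^d$ paths are needed. Corollary 3.2 now gives (b). ∎

## 5. Application: recursive estimators with Markovian jumps

Suppose that $x_*\in\mathbb R^d$ is to be estimated from observations

$$y_n=-J(x_{n-1}-x_*)+w_n.$$

The noise is a martingale difference sequence whose conditional second moments are bounded by a constant. The matrix $J$ is known only to lie in a compact set $\mathcal J$ of nonsingular matrices.

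Mode $m$ uses a linear filter $(F_m,G_m,H_m)$ and the recursion

$$\binom{x_n}{\zeta_n}=\binom{x_{n-1}}{\zeta_{n-1}}+\frac{v_n}n,\qquad v_n=\binom{H_m\zeta_{n-1}}{F_m\zeta_{n-1}+G_my_n}.\tag{16}$$

The associated ODE for $(x-x_*,\zeta)$ has the matrix

$$\mathcal A_m(J)=\begin{bmatrix}0&H_m\\-G_mJ&F_m\end{bmatrix}.$$

This is the closed loop of the plant $J/s$ and the controller $H_m(sI-F_m)^{-1}G_m$. We say that the filters *cover* $\mathcal J$ if, for each $J\in\mathcal J$, some $\mathcal A_m(J)$ is Hurwitz.

Following the idea of [2], we let an event trigger a Markovian jump. Trial $\ell=1,2,\dots$ starts with $n=0$, a fixed $x_0$ and $\zeta_0=0$. It ends at the first $n$ for which

$$\frac{|v_1+\dots+v_n|}n>\frac\ell{\log(n+1)}.\tag{17}$$

The next mode is then drawn according to a transition matrix with entries $p_{jm}>0$.

**Theorem 5.1.** *The least number $M(\mathcal J)$ of filters that cover $\mathcal J$ equals the least number of compact sets, each having a gain path, whose union is $\mathcal J$. Its maximum over finite sets $\mathcal J$ is $2^d$.*

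*For any covering with $M(\mathcal J)$ filters and any $J\in\mathcal J$, the algorithm (16)–(17) almost surely makes finitely many jumps and converges to $x_*$. If $\mathcal J$ itself has a gain path, one filter suffices and (17) can be omitted.*

**Proof.** We count the modes, show that an endless trial converges, and then show that some trial is endless.

*Step 1.* The sets $\{J:\mathcal A_m(J)\text{ is Hurwitz}\}$ are open. If they cover $\mathcal J$, they contain compact subsets of $\mathcal J$ that still cover it. These subsets have gain paths by Corollary 3.2. Conversely, minimal realizations of the controllers in that corollary supply the filters. The maximum $2^d$ follows from Theorem 4.1.

*Step 2.* In a smallest covering, each $\mathcal A_m(J)$ is Hurwitz for at least one $J$. Since $\mathcal A_m(J)=\mathcal A_m(I)\operatorname{diag}(J,I)$, it is nonsingular for every $J\in\mathcal J$.

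Within a trial, write $e_n=(x_n-x_*,\zeta_n)$ and $v_n=\mathcal Ae_{n-1}+\mathcal Bw_n$. Let $\bar v_n$ and $\bar w_n$ be averages over $1,\dots,n$, and let $\bar e_n$ be the average of $e_0,\dots,e_{n-1}$. Then

$$\bar v_n=\mathcal A\bar e_n+\mathcal B\bar w_n,\qquad e_n=\bar e_n+\bar v_n.$$

On an endless trial, $\bar v_n\to0$ by (17), while $\bar w_n\to0$ almost surely. Hence $\bar e_n\to0$ and $e_n\to0$.

*Step 3.* Condition on the past at the start of a trial with $\mathcal A$ Hurwitz. For the analysis, continue its recursion with zero noise after a jump. A quadratic Lyapunov function $V$ gives

$$\mathbb EV(e_n)\le(1-b/n+c/n^2)\,\mathbb EV(e_{n-1})+c/n^2$$

with $b>0$. Thus $\mathbb E|e_n|=O(n^{-\alpha})$ for some $\alpha>0$. The sequence $a_n=\log(n+1)/n$ decreases, so summation by parts gives

$$\sup_na_n\Big|\sum_{i\le n}v_i\Big|\le\|\mathcal A\|\sum_{i\ge1}a_i|e_{i-1}|+2\|\mathcal B\|\sup_n\Big|\sum_{i\le n}a_iw_i\Big|.\tag{18}$$

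By Doob's inequality, the right side has mean at most a constant $c'$ independent of $\ell$. The trial therefore ends with probability at most $c'/\ell$.

Every sufficiently late trial is consequently endless with conditional probability at least $\frac12\min_{j,m}p_{jm}$. The number of jumps is almost surely finite. With one stable mode and no test, (18) gives $\bar v_n\to0$ almost surely, and Step 2 applies. ∎

## 6. Conclusion

For a finite family of square, strictly proper, minimum phase plants, simultaneous high-gain control reduces to a connectivity problem for real matrices. The same finite-dimensional problem gives the limiting optimal sensitivity peak. It shows that the two signs of a scalar gain are replaced, in the worst case, by exactly $2^d$ classes, and it determines how many modes the estimators of Section 5 need. Bounds on the controller order, and simultaneous stabilization of general plants without a bandwidth requirement, are not settled here.

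## References

[1] H. Robbins, S. Monro, A stochastic approximation method, Ann. Math. Statist. 22 (1951) 400–407.

[2] L. Huang, H. Hjalmarsson, Recursive estimators with Markovian jumps, Systems Control Lett. 61 (2012) 1009–1016.

[3] H. Kwakernaak, A condition for robust stabilizability, Systems Control Lett. 2 (1982) 1–5.

[4] B.R. Barmish, K. Wei, Simultaneous stabilizability of single input–single output systems, in: Modelling, Identification and Robust Control, North-Holland, 1986.

[5] I. Horowitz, Quantitative synthesis of uncertain multiple input–output feedback system, Internat. J. Control 30 (1979) 81–106.

[6] G. Zames, D. Bensoussan, Multivariable feedback, sensitivity, and decentralized control, IEEE Trans. Automat. Control 28 (1983) 1030–1035.

[7] K. Wei, B.R. Barmish, An iterative design procedure for simultaneous stabilization of MIMO systems, Automatica 24 (1988) 643–652.

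[8] O. Yaniv, Arbitrarily small sensitivity in multiple-input–output uncertain feedback systems, Automatica 27 (1991) 565–568.

[9] A.N. Gündeş, M.G. Kabuli, Simultaneously stabilizing controller design for a class of MIMO systems, Automatica 37 (2001) 1989–1996.

[10] A.N. Gündeş, Simultaneous stabilization of MIMO systems with integral action controllers, Automatica 44 (2008) 1156–1160.

[11] C.I. Byrnes, J.C. Willems, Adaptive stabilization of multivariable linear systems, in: Proc. 23rd IEEE Conf. Decision and Control, 1984.

[12] B. Mårtensson, The unmixing problem, IMA J. Math. Control Inform. 8 (1991) 367–377.

[13] R. Saeks, J. Murray, Fractional representation, algebraic geometry, and the simultaneous stabilization problem, IEEE Trans. Automat. Control 27 (1982) 895–903.

[14] M. Vidyasagar, Control System Synthesis: A Factorization Approach, MIT Press, 1985.

[15] V. Blondel, M. Gevers, R. Mortini, R. Rupp, Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice, SIAM J. Control Optim. 32 (1994) 572–590.

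[16] V. Blondel, M. Gevers, Simultaneous stabilizability of three linear systems is rationally undecidable, Math. Control Signals Systems 6 (1993) 135–145.

[17] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[18] E. Bierstone, P.D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988) 5–42.

[19] S. Łojasiewicz, Ensembles semi-analytiques, IHÉS lecture notes, 1965.

[20] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, second ed., Springer, 2006.

[21] M.E. Fisher, A.T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, Proc. Cambridge Philos. Soc. 54 (1958) 417–425.
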